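\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{{\bf Counting Efficient and Robust Solutions to Multi-Objective Integer Linear Programs with Uncertain Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many efficient solutions a multi-objective integer program has when its objective data are uncertain. The feasible set is any subset of $\{0,\ldots,K\}^n$, one objective is arbitrary, and $d$ objectives are linear, with independent nonzero coefficients whose densities on $[-1,1]$ are bounded by $\phi$. We first prove that the expected number of nondominated points is at most $(22n^2K^2\phi)^d$, for every shape of the densities and every fixed pattern of zeros. The proof uses a rank-one perturbation that turns an efficient solution into a robust one. Next, for fixed $d$, feasible set $\{0,1\}^n$ and $d+1$ objectives with independent uniform coefficients on $[-1,1]$, we show that the expected number has exact order $(n^2/\ln n)^d$. Finally, for $K=1$, fixed $d$ and $1\le\phi\le 2^{n/(4d)}$, we show that the upper bound is attained up to a factor $O(\ln^d n)$ when all coefficients are random, and up to a constant factor when zeros are allowed. This determines the exponents of $n$ and $\phi$ in the smoothed number of Pareto optima of 0-1 programs.
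\end{abstract}

\section{Introduction}

Consider the multi-objective integer program
\begin{equation*}
(P_C)\quad \text{V-}\min\left\{(f_0(x),Cx):x\in X\right\},
\end{equation*}
where $X$ is a nonempty subset of $\{0,\ldots,K\}^n$, $f_0$ is any real function on $X$, and $C=(c_{ki})$ is a real $d\times n$ matrix, with $d,K\ge1$. A point $y\in X$ \emph{dominates} $x\in X$ if it is no worse in any of the $d+1$ objectives and better in at least one. A point that is not dominated is \emph{efficient}, or Pareto optimal. The number $N(C)$ of efficient solutions is the size of the output of an exact method, and it can be exponential in $n$ even for two objectives.

In practice the entries of $C$ are known only approximately, and there are two established ways to account for this. In the robust approach, $C$ ranges over an uncertainty set and one looks for solutions that remain efficient throughout the set. Goberna, Jeyakumar, Li and Vicente-P\'erez \cite{GJLV} characterized the robust weakly efficient solutions of continuous programs under rank-one perturbations $uv^\top$ with $u\geqq0$. In the smoothed approach, $C$ is random and one estimates $\E N(C)$. We use perturbations of the kind considered in \cite{GJLV} to reduce the second problem to a count of robust solutions.

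The random model is the following. Fix nonempty sets $P_1,\ldots,P_d\subset\{1,\ldots,n\}$. We call $C$ \emph{$\phi$-smooth} if $c_{ki}=0$ for $i\notin P_k$, while the other entries are independent and have densities supported in $[-1,1]$ and bounded by $\phi$. Thus $\phi\ge1/2$. The model is \emph{dense} if every $P_k$ equals $\{1,\ldots,n\}$. The set $X$ and the function $f_0$ are deterministic. Feasible points that agree on $P_1\cup\cdots\cup P_d$ and have the same value of $f_0$ cannot be distinguished by any data, and \emph{we keep only one point from each such class}. Then $N(C)$ is almost surely the number of nondominated objective vectors.

For dense 0-1 programs with $d=1$, Beier and V\"ocking \cite{BV} gave the first polynomial bound, and the largest possible order is known to be $n^2\phi$ (\cite{BRRV}, \cite{BGRR}). For fixed $d\ge2$, R\"oglin and Teng \cite{RT} obtained a polynomial whose degree grows at least exponentially with $d$. Moitra and O'Donnell \cite{MO} improved it to $O(n^{2d}\phi^{d(d+1)/2})$. Brunsch and R\"oglin \cite{BR} reached $O(n^{2d}\phi^d)$ for quasiconcave densities. They also treated general patterns of zeros, with a bound of degree $d^3+d^2+d$ in $n$. The lower bounds of Brunsch, Goyal, Rademacher and R\"oglin \cite{BGRR} are $\Omega(n^d)$ for $d+1$ random objectives on $\{0,1\}^n$ and $\Omega(n^{d-3/2}\phi^d)$ in the dense model. Thus the known upper and lower exponents of $n$ differ by a factor of about two; see the survey \cite{Ro}.

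This leaves three questions.

\begin{itemize}
\item[I.] (\emph{Size of the efficient set}) Does the bound $O(n^{2d}\phi^d)$ hold for all densities and all patterns of zeros?

\item[II.] (\emph{Robustness of efficient solutions}) How many efficient solutions lose their efficiency under small errors in the data?

\item[III.] (\emph{The true exponent}) Is the exponent of $n$ equal to $d$, to $2d$, or to something in between?
\end{itemize}

We answer the first question affirmatively: $\E N(C)\le(22n^2K^2\phi)^d$ for every $\phi$-smooth matrix (Theorem \ref{th:upper}). For 0-1 programs, the expected number of efficient solutions that are not robust against entrywise errors of size $\alpha$ is at most $\alpha n\phi\,(400n^2\phi)^d$ (Theorem \ref{th:fragile}). The answer to the third question is $2d$. For fixed $d$, the unconstrained 0-1 program with $d+1$ objectives and independent uniform data on $[-1,1]$ already has $\Theta((n^2/\ln n)^d)$ efficient solutions in expectation (Theorems \ref{th:lower} and \ref{th:cube}). Theorem \ref{th:sharp} adds the factor $\phi^d$ for $1\le\phi\le2^{n/(4d)}$, and removes the logarithm when zeros are allowed.

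Throughout, $\one$ denotes a vector of ones and $\leqq$ is the componentwise order.

\section{Robust efficiency and rank-one perturbations}

In this section $K=1$ and all matrices are deterministic, with zero entries for $i\notin P_k$.

\begin{definition}[Robust efficient solution]
Let $\alpha\ge0$. A point $x\in X$ is \emph{$\alpha$-robust} for $C$ if it is efficient for every $C'$ with $|c'_{ki}-c_{ki}|\le\alpha$ for all $k$ and all $i\in P_k$.
\end{definition}

Put $s(x):=\one-2x$, and let $S(x)$ be the matrix with entries $s_i(x)$ for $i\in P_k$ and $0$ elsewhere. In the dense model $S(x)=\one s(x)^\top$ has rank one. Since $s_i(x)(y_i-x_i)=|y_i-x_i|$, we have
\begin{equation}\label{eq:hamming}
\big(S(x)(y-x)\big)_k=\sum_{i\in P_k}|y_i-x_i|\qquad\text{for all }y\in\{0,1\}^n.
\end{equation}
The next lemma is a form of the known formula for the stability radius of an efficient 0-1 solution (see, e.g., \cite{EGNP}).

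\begin{lemma}\label{lem:test}
Let $x\in X$.\newline
(i) If $x$ is efficient for $C$ and $(c'_{ki}-c_{ki})s_i(x)\ge0$ for all $k,i$, then $x$ is efficient for $C'$.\newline
(ii) The point $x$ is $\alpha$-robust for $C$ if and only if it is efficient for $C-\alpha S(x)$.
\end{lemma}

\begin{proof}
In (i) we have $C(y-x)\leqq C'(y-x)$ for all $y\in X$. So a point that dominates $x$ for $C'$ also dominates it for $C$. For (ii), note that $C-\alpha S(x)$ is one of the matrices in the definition, and that all the others arise from it as in (i).
\end{proof}

Robust solutions are far apart in objective space, so they can be counted with a grid, as is done for approximate Pareto sets in \cite{PY}.

\begin{lemma}[Number of robust solutions]\label{lem:pack}
If $\alpha>0$ and $|c_{ki}|\le\Gamma$ for all $k,i$, then at most $(\Gamma n/\alpha+1)^d$ points are $\alpha$-robust for $C$.
\end{lemma}

\begin{proof}
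Each coordinate of $Cx$ ranges over an interval of length at most $\Gamma n$. Hence $\{Cx:x\in X\}$ is covered by at most $(\Gamma n/\alpha+1)^d$ half-open cubes of side $\alpha$. Suppose that distinct $\alpha$-robust points $x,y$ fall in the same cube, with $f_0(y)\le f_0(x)$. By \eqref{eq:hamming}, the $k$th coordinate of $(C-\alpha S(x))(y-x)$ is negative if $x$ and $y$ differ on $P_k$, and zero otherwise. If they differ on no $P_k$, our convention gives $f_0(y)<f_0(x)$. In either case $y$ dominates $x$ for $C-\alpha S(x)$, contrary to Lemma \ref{lem:test}.
\end{proof}

\section{Expected number of efficient solutions}\label{sec:upper}

By Lemma \ref{lem:test}, translation by $\alpha S(x)$ carries the data for which $x$ is efficient to data for which $x$ is robust. By Lemma \ref{lem:pack}, these translates have bounded overlap. We can therefore apply the following principle: if measurable sets $A_j$ have translates that lie in a box $\Omega$ and cover no point more than $M$ times, then
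\begin{equation}\label{eq:overlap}
\sum_j\vol A_j\le M\vol\Omega.
\end{equation}
The idea of shifting weights in favour of a given solution appears, for one objective, in Ta-Shma's proof of the isolation lemma \cite{TS}.

To handle arbitrary densities, we translate quantiles instead of coefficients. Let $F_{ki}$ be the distribution function of $c_{ki}$, $i\in P_k$, and define
\begin{equation*}
Q_{ki}(u):=\begin{cases}-1+u/\phi,&u\le0,\\ \min\{t:F_{ki}(t)\ge u\},&0<u<1,\\ 1+(u-1)/\phi,&u\ge1.\end{cases}
\end{equation*}
The function $F_{ki}$ is $\phi$-Lipschitz and $F_{ki}(Q_{ki}(u))=u$ on $[0,1]$. Consequently
\begin{equation}\label{eq:expand}
Q_{ki}(u')-Q_{ki}(u)\ge(u'-u)/\phi\qquad\text{for all real }u\le u'.
\end{equation}
Put $n_k:=|P_k|$ and $\nu:=\sum_kn_k$. For $U=(U_{ki})_{i\in P_k}\in\R^\nu$, let $C(U)$ have the entries $Q_{ki}(U_{ki})$ for $i\in P_k$. If $U$ is uniform on $(0,1)^\nu$, then $C(U)$ has the law of $C$.

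For $K>1$, a linear perturbation need not favour $x$ against all of its competitors. We combine it with a convex term that does not depend on $x$.

\begin{theorem}[Size of the efficient set]\label{th:upper}
Let $X\subset\{0,\ldots,K\}^n$ and $f_0$ be arbitrary, and let $C$ be $\phi$-smooth. Then
\begin{equation*}
\E N(C)\le\prod_{k=1}^de\left(2n_k^2K^2\phi+2n_kK^2+1\right)\le(22n^2K^2\phi)^d.
\end{equation*}
\end{theorem}

\begin{proof}
Let $\eta_k:=1/(n_kK)$ and $\alpha_k:=\eta_k/(2\phi)$. For $x\in X$, let $A_x$ be the set of $U\in(0,1)^\nu$ such that $x$ is efficient for $C(U)$. Then $\E N(C)=\sum_x\vol A_x$. Let $A'_x$ be the image of $A_x$ under the translation
\begin{equation}\label{eq:shift}
U'_{ki}=U_{ki}-\eta_kx_i.
\end{equation}
Every $A'_x$ lies in $\Omega:=\prod_k[-1/n_k,1]^{n_k}$, and $\vol\Omega\le e^d$.

Fix $U'\in\Omega$, and define auxiliary objectives, which depend only on $U'$, by
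\begin{equation*}
g_k(y):=\sum_{i\in P_k}\sum_{t=1}^{y_i}Q_{ki}\left(U'_{ki}+\eta_k(t-\tfrac12)\right),\qquad k=1,\ldots,d.
\end{equation*}
Each term has absolute value at most $1+1/(n_k\phi)$. So $g_k$ ranges over an interval of length at most $n_kK+K/\phi$. Cover this interval by half-open intervals of length $\alpha_k$. The values of $g=(g_1,\ldots,g_d)$ are then covered by at most
\begin{equation*}
M:=\prod_{k=1}^d\left(2n_k^2K^2\phi+2n_kK^2+1\right)
\end{equation*}
boxes. We claim that distinct points $x$ with $U'\in A'_x$ fall in distinct boxes.

Let $U'\in A'_x$, let $U\in A_x$ be given by \eqref{eq:shift}, and write $c_{ki}=Q_{ki}(U_{ki})$. The term with indices $i,t$ in $g_k$ equals $Q_{ki}(U_{ki}+\eta_k(t-x_i-\frac12))$. By \eqref{eq:expand}, it is at least $c_{ki}+\alpha_k(2(t-x_i)-1)$ when $t>x_i$, and at most $c_{ki}-\alpha_k(2(x_i-t)+1)$ when $t\le x_i$. Summing the terms between $x_i$ and $y_i$ gives
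\begin{equation}\label{eq:margin}
g_k(y)-g_k(x)\ge\big(C(U)(y-x)\big)_k+\alpha_k\sum_{i\in P_k}(y_i-x_i)^2\qquad\text{for all }y\in X.
\end{equation}

Now suppose that $x\ne y$, that $U'\in A'_x\cap A'_y$, and that $g(x)$ and $g(y)$ lie in the same box. Name the points so that $f_0(y)\le f_0(x)$. The left side of \eqref{eq:margin} is less than $\alpha_k$. Hence $(C(U)(y-x))_k$ is negative if $x$ and $y$ differ on $P_k$, and it is zero otherwise. If they differ on no $P_k$, then $f_0(y)<f_0(x)$. So $y$ dominates $x$ for $C(U)$, which contradicts $U\in A_x$.

This proves the claim, and \eqref{eq:overlap} yields $\E N(C)\le e^dM$. Since $\phi\ge1/2$, each factor of $M$ is at most $8n_k^2K^2\phi$, and $8e<22$.
\end{proof}

\begin{remark}
For dense 0-1 programs, Theorem \ref{th:upper} replaces $\phi^{d(d+1)/2}$ in \cite{MO} by $\phi^d$, without the quasiconcavity needed in \cite{BR}. For general patterns of zeros, it lowers the exponent of $n$ in \cite{BR} from $d^3+d^2+d$ to $2d$. It also covers polynomial objectives in 0-1 variables. If the $k$th objective has $n_k$ monomials with $\phi$-smooth coefficients, then introducing one variable for each monomial gives the bound $\prod_k22n_k^2\phi$.
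\end{remark}

Using several translates of each set, we can also count the efficient solutions that fail to be robust.

\begin{theorem}[Efficient solutions that are not robust]\label{th:fragile}
Let $K=1$, let $C$ be $\phi$-smooth and let $\alpha>0$. The expected number of efficient solutions that are not $\alpha$-robust is at most $\alpha n\phi\,(400n^2\phi)^d$.
\end{theorem}

\begin{proof}
Regard $S(x)$ as an element of $\R^\nu$. By \eqref{eq:expand} and Lemma \ref{lem:test}, for $t\ge0$,
\begin{equation}\label{eq:mono}
x\text{ efficient for }C(U)\ \Longrightarrow\ x\text{ is }(t/\phi)\text{-robust for }C(U+tS(x)).
\end{equation}
Let $B_x$ be the set of $U\in(0,1)^\nu$ for which $x$ is efficient but not $\alpha$-robust. Put $J:=\lceil1/(\alpha n\phi)\rceil$ and consider the sets
\begin{equation*}
B_x+(1/n+j\alpha\phi)S(x),\qquad x\in X,\quad j=0,\ldots,J-1.
\end{equation*}
They lie in $\Omega:=[-2/n,1+2/n]^\nu$, whose volume is at most $e^{4d}$. For fixed $x$ they are pairwise disjoint, since \eqref{eq:mono} shows that $B_x$ cannot contain both $U$ and $U+tS(x)$ with $t\ge\alpha\phi$.

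On each of these sets, $x$ is $1/(n\phi)$-robust, again by \eqref{eq:mono}. Lemma \ref{lem:pack} with $\Gamma=1+2/(n\phi)$ shows that no point is covered more than $(n^2\phi+2n+1)^d\le(7n^2\phi)^d$ times. Thus \eqref{eq:overlap} gives $J\sum_x\vol B_x\le(7e^4n^2\phi)^d$, and $7e^4<400$.
\end{proof}

\section{Programs with uniformly distributed data}\label{sec:cube}

In this section $d\ge1$ is fixed, $m:=d+1$, and we study
\begin{equation*}
(P_V)\quad\text{V-}\min\left\{Vx:x\in\{0,1\}^n\right\},
\end{equation*}
where the columns $v_1,\ldots,v_n$ of $V$ are independent and uniform on $[-1,1]^m$. Let $N_n$ be the number of efficient solutions, and put $L:=\ln n$. Constants depend only on $d$ unless stated otherwise, and $n$ is sufficiently large.

\subsection{Weighted sums}

For $\lambda$ in the simplex $\Delta_m:=\{\lambda\in\R^m_+:\sum_j\lambda_j=1\}$, put $t_i:=\lambda^\top v_i$ and $r_i:=|t_i|$. The weighted sum $\lambda^\top Vx$ is minimized by the point $x(\lambda)$ with $x_i(\lambda)=1$ exactly when $t_i<0$. For $z\in\R^n$ let $r(z):=\sum_ir_i|z_i|$. The \emph{gap} of $x\in[0,1]^n$ is
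\begin{equation*}
\gamma_\lambda(x):=\max_{y\in[0,1]^n}\lambda^\top V(x-y)=r(x-x(\lambda)).
\end{equation*}
It satisfies
\begin{equation}\label{eq:lip}
|\gamma_\lambda(x)-\gamma_{\lambda'}(x)|\le n\|\lambda-\lambda'\|_1.
\end{equation}

For $b\in\R^m$ let $\pi b:=(b_1-b_m,\ldots,b_d-b_m)$. Since $\lambda^\top b=b_m+\sum_{j\le d}\lambda_j(\pi b)_j$, the map $b\mapsto(\lambda^\top b,\pi b)$ preserves volume, and
\begin{equation}\label{eq:coord}
|b_j-\lambda^\top b|\le2\|\pi b\|_\infty,\qquad j=1,\ldots,m.
\end{equation}
Hence $(t_i,\pi v_i)$ has constant density $2^{-m}$ on a convex set $D$ with
\begin{equation}\label{eq:D}
[-\tfrac12,\tfrac12]\times[-\tfrac14,\tfrac14]^d\subset D\subset[-1,1]\times[-2,2]^d.
\end{equation}
In particular, the density of $r_i$ is at most $2^d$ everywhere and at least $4^{-d}$ on $[0,\frac12]$. Conditionally on $t=(t_1,\ldots,t_n)$, the vectors $\pi v_i$ are independent and uniform on the slices $D(t_i):=\{u:(t_i,u)\in D\}$.

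\begin{lemma}\label{lem:slice}
Fix $\lambda\in\Delta_m$ and condition on $t$. Let $z\in\{-1,0,1\}^n$ be nonzero, with $r(z)\le\frac12$. Then the density of $\pi Vz$ is bounded by $O(\|z\|_1^{-d/2})$, and the expectation of $\|\pi Vz\|_2^2$ is $O(\|z\|_1)$.
\end{lemma}

\begin{proof}
If $z_i\ne0$, then $r_i\le\frac12$. By \eqref{eq:D}, the covariance matrix of $\pi v_i$ then lies between two positive constant multiples of the identity. Sums of independent log-concave vectors are log-concave, and a log-concave density on $\R^d$ with covariance $\Sigma$ is bounded by $O((\det\Sigma)^{-1/2})$ (\cite[Theorems 5.1 and 5.14]{LV}). This gives the first assertion.

The slice $D(t_i)$ is defined by inequalities $|t_i+\ell_j(u)|\le1$, with linear forms $\ell_j$. Thus $(1-r_i)D(0)\subset D(t_i)\subset(1+r_i)D(0)$. As $D(0)$ is symmetric, the mean of $\pi v_i$ has norm $O(r_i)$. So the mean of $\pi Vz$ has norm $O(r(z))=O(1)$, and the second assertion follows.
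\end{proof}

The next two lemmas adapt tools from the analysis of random knapsack problems with one objective: counting sets of small reduced cost \cite{GM}, and Lueker's argument for random subset sums \cite{Lu}.

\begin{lemma}\label{lem:count}
For every $B>0$ and every integer $q\ge1$ there is $\theta=\theta(d,B,q)>0$ with the following property. For each $\lambda\in\Delta_m$, the number $W$ of vectors $z\in\{-1,0,1\}^n$ with $\|z\|_1\le\theta L$ and $r(z)\le BL^2/n$ satisfies $\E W^q\le n^{q/6}$.
\end{lemma}

\begin{proof}
For $\beta>0$ and $0<\tau<1$,
\begin{equation*}
W\le\tau^{-\theta L}e^{\beta BL^2/n}\prod_{i=1}^n(1+2\tau e^{-\beta r_i}).
\end{equation*}
We have $(1+2a)^q\le1+3^qa$ for $a\in[0,1]$, and $\E e^{-\beta r_i}\le2^d/\beta$. Therefore
\begin{equation*}
\ln\E W^q\le q\theta L\ln(1/\tau)+q\beta BL^2/n+3^q2^d\tau n/\beta.
\end{equation*}
Take $\beta:=n/(18BL)$. Then choose $\tau$, and afterwards $\theta$, so small that each of the three terms is at most $qL/18$.
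\end{proof}

\begin{lemma}\label{lem:cover}
There is a constant $A$ such that, with probability $1-O(n^{-7d})$, every point of $[-14d,14d]^d$ is within $\ell_\infty$-distance $1/n$ of a subset sum of $\lfloor AL\rfloor$ independent uniform vectors in $[-\frac14,\frac14]^d$.
\end{lemma}

\begin{proof}
Let $T:=[-\frac18,\frac18]^d$ and $\varepsilon:=1/(224dn)$. After splitting the vectors into $112d$ groups, it suffices to approximate every point of $T$ within $2\varepsilon$ using one group $u_1,u_2,\ldots$. Put
\begin{equation*}
G_0:=[-\varepsilon,\varepsilon]^d,\qquad G_j:=G_{j-1}\cup\big((G_{j-1}+u_j)\cap T\big),\qquad\mu_j:=\vol G_j/\vol T.
\end{equation*}
Every point of $G_j$ is within $\varepsilon$ of a subset sum.

Condition on the first $j-1$ vectors, and write $\mu=\mu_{j-1}$. As $u_j$ is uniform on $T-T$, each point of $T\setminus G_{j-1}$ enters $G_j$ with probability $2^{-d}\mu$. So $\mu_j-\mu$ has mean $2^{-d}\mu(1-\mu)$. It is also at most $\min\{\mu,1-\mu\}\le2\mu(1-\mu)$. Hence, with probability at least $2^{-d-2}$, it is at least $2^{-d-1}\mu(1-\mu)$. Unless $T$ is then covered almost everywhere, such a step multiplies $\mu/(1-\mu)$ by at least $1+2^{-d-1}$.

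After $O(L)$ such steps we have $\vol(T\setminus G_j)<\varepsilon^d$, and then every point of $T$ is within $\varepsilon$ of $G_j$. For large $A$, the Chernoff bound shows that enough such steps occur with probability $1-O(n^{-7d})$.
\end{proof}

\subsection{The lower bound}

The bound $\Omega(n^d)$ in \cite{BGRR} comes from counting the points $x(\lambda)$. We show that, for a given $\lambda$, a constant proportion of the best $\Theta((n/\sqrt L)^d)$ points for the weighted sum are also efficient, in expectation.

\begin{theorem}[Lower bound for uniform data]\label{th:lower}
For fixed $d\ge1$, we have $\E N_n=\Omega\big((n^2/\ln n)^d\big)$.
\end{theorem}

\begin{proof}
Let
\begin{equation*}
\ell:=\lceil d\log_2n\rceil,\qquad w:=6\cdot4^d\ell/n,\qquad M:=\lfloor\kappa(n/\sqrt L)^d\rfloor,
\end{equation*}
where the constant $\kappa\in(0,1]$ is chosen below. Fix $B$ with $2\ell w\le BL^2/n$, and take $\theta$ from Lemma \ref{lem:count} with $q=1$. Neither $B$ nor $\theta$ depends on $\kappa$.

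\emph{Step 1: the best points for one weight.} Fix $\lambda\in\Delta_m$ with all coordinates at least $1/(2m)$. With probability $1-o(1)$, uniformly in $\lambda$, the following hold: at least $3\ell$ indices have $r_i\le w$; the number $W$ in Lemma \ref{lem:count} is at most $n^{1/3}$; and all 0-1 points have distinct gaps. Condition on a value of $t$ with these properties.

Let $\mathcal L$ consist of the $M$ points of $\{0,1\}^n$ with smallest gap, and let $\sigma$ be the largest gap in $\mathcal L$. Identify a point with the set of indices in which it differs from $x(\lambda)$. Then $\mathcal L$ is closed under taking subsets, so its members have size at most $\log_2M\le\ell$. Any $\ell$ indices with $r_i\le w$ have $2^\ell\ge M$ subsets, and so $\sigma\le\ell w$.

Let $F(a)$ be the number of points with gap at most $a$, where $a\le\sigma$. A set with gap at most $a-w$ can be enlarged in at least $2\ell$ ways by an index with $r_i\le w$. Each resulting set has gap at most $a$ and arises at most $\ell$ times. Thus $F(a)\ge2F(a-w)$. It follows that $F(\sigma-jw)\le2^{-j}M$, and hence
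\begin{equation}\label{eq:layer}
\sum_{y\in\mathcal L}(\sigma-\gamma_\lambda(y))^d\le\sum_{j\ge0}2^{-j}M(j+1)^dw^d=O(Mw^d).
\end{equation}

\emph{Step 2: many of them are efficient.} Fix $x\in\mathcal L$. If $y$ dominates $x$, then $y\in\mathcal L$, $V(x-y)\geqq0$, and $\lambda^\top V(x-y)\le\sigma-\gamma_\lambda(y)$. Therefore
\begin{equation*}
\|\pi V(x-y)\|_\infty\le2m(\sigma-\gamma_\lambda(y)).
\end{equation*}
As $r(x-y)\le2\sigma\le BL^2/n$, Lemma \ref{lem:slice} bounds the conditional probability of this inequality by
\begin{equation*}
O\left((\sigma-\gamma_\lambda(y))^d\,\|x-y\|_1^{-d/2}\right).
\end{equation*}
At most $W$ points $y\in\mathcal L$ have $\|x-y\|_1\le\theta L$, and together they contribute $O(n^{1/3}\sigma^d)=o(1)$. By \eqref{eq:layer}, the others contribute $O(Mw^dL^{-d/2})=O(\kappa)$. Fix $\kappa$ so that the total is at most $1/4$.

By Lemma \ref{lem:slice} and Markov's inequality, there is a constant $R\ge1$ such that
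\begin{equation}\label{eq:near}
\|\pi V(x-x(\lambda))\|_\infty\le R\sqrt L
\end{equation}
has conditional probability at least $3/4$. Let $Y_\lambda$ be the number of efficient points of $\mathcal L$ that satisfy \eqref{eq:near}. We have shown that
\begin{equation}\label{eq:Y}
0\le Y_\lambda\le M,\qquad\E Y_\lambda\ge(\tfrac12-o(1))M.
\end{equation}

\emph{Step 3: different weights give different points.} Put $h:=33\cdot16^mR\sqrt L/n$. Let $\Lambda$ be the set of $\lambda\in\Delta_m$ whose coordinates are at least $1/(2m)$ and whose first $d$ coordinates are multiples of $h$. Then $|\Lambda|=\Omega((n/\sqrt L)^d)$. Call $\lambda\in\Lambda$ \emph{isolated} if
\begin{equation}\label{eq:isolated}
\|\pi V(x(\lambda)-x(\lambda'))\|_\infty>2R\sqrt L\qquad\text{for all }\lambda'\in\Lambda\setminus\{\lambda\}.
\end{equation}
For a given $\lambda'$, let $\delta:=(\lambda'_k-\lambda_k)_{k\le d}$, so that $\|\delta\|_1=jh$ for an integer $j\ge1$. All terms of the sum
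\begin{equation*}
\delta^\top\pi V(x(\lambda)-x(\lambda'))=\sum_{i=1}^n\big((\lambda')^\top v_i-\lambda^\top v_i\big)\big(x_i(\lambda)-x_i(\lambda')\big)
\end{equation*}
are nonnegative. Suppose that $-\|\delta\|_1/8<t_i<0$ and that $\operatorname{sign}(\delta_k)(\pi v_i)_k\in[\frac18,\frac14]$ for all $k\le d$, where $\operatorname{sign}(0):=1$. Then $x_i(\lambda)=1$, $x_i(\lambda')=0$, and the $i$th term is at least $\|\delta\|_1/8$. By \eqref{eq:D}, this event has probability $16^{-m}\|\delta\|_1$.

Thus the norm in \eqref{eq:isolated} is at least $Z/8$, where $Z$ is binomial with mean $33jR\sqrt L$. By the Chernoff bound, the inequality fails with probability at most $e^{-j\sqrt L}$. So $\lambda$ fails to be isolated with probability at most $\sum_{j\ge1}(2j+1)^de^{-j\sqrt L}=o(1)$.

No point satisfies \eqref{eq:near} for two isolated weights. Hence $N_n\ge\sum_{\lambda\text{ isolated}}Y_\lambda$, and \eqref{eq:Y} gives
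\begin{equation*}
\E N_n\ge(\tfrac12-o(1))M|\Lambda|=\Omega\big((n^2/L)^d\big).\qedhere
\end{equation*}
\end{proof}

\subsection{The matching upper bound}

By \eqref{eq:hamming}, the rank-one perturbation creates a margin proportional to the Hamming distance. We shall see that, apart from a negligible set of efficient solutions, all but boundedly many close competitors of an efficient solution are at Hamming distance $\Omega(L)$. This improves the bound of Section \ref{sec:upper} by a factor $L^d$.

To discard an unlikely event, we use the second moment bound of Brunsch and R\"oglin \cite{BR}: for dense 0-1 programs with quasiconcave densities and fixed $d$, one has $\E N(C)^2=O((n^{2d}\phi^d)^2)$. Conditioning on one row of $V$, we obtain
\begin{equation}\label{eq:second}
\E N_n^2=O(n^{4d}).
\end{equation}
Step 1 below is a uniform version of the $O(\ln^2n/n)$ integrality gap estimate, proved for random packing problems by Dyer and Frieze \cite{DF}.

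\begin{theorem}[Upper bound for uniform data]\label{th:cube}
For fixed $d\ge1$, we have $\E N_n=O\big((n^2/\ln n)^d\big)$.
\end{theorem}

\begin{proof}
Let $\mathcal N\subset\Delta_m$ be a set of $O(n^{3d})$ points such that every point of $\Delta_m$ is within $\ell_1$-distance $n^{-3}$ of $\mathcal N$.

\emph{Step 1: efficient solutions have small gap.} There is a constant $B_0$ such that, for fixed $\lambda$, each of the following fails with probability $O(n^{-7d})$:
\begin{itemize}
\item[(a)] fewer than $7d$ indices have $r_i\le n^{-2}$;
\item[(b)] for every $u\in[-14d,14d]^d$, there is $y\in\{0,1\}^n$ with $\gamma_\lambda(y)\le B_0L^2/n$ and $\|\pi V(y-x(\lambda))-u\|_\infty\le1/n$.
\end{itemize}
For (a), the failure probability is at most $(2^d/n)^{7d}$. For (b), consider the indices with $0<t_i\le A'L/n$ and $\|\pi v_i\|_\infty\le\frac14$. If $A'$ is a large constant, there are at least $AL$ of them with probability $1-O(n^{-7d})$. By \eqref{eq:D}, given this set of indices, their vectors $\pi v_i$ are independent and uniform on $[-\frac14,\frac14]^d$. Lemma \ref{lem:cover} now gives (b) with $B_0=AA'$.

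Assume that (a) and (b) hold for all $\lambda\in\mathcal N$. Put $B:=B_0+1$ and $\sigma:=BL^2/n$. We claim that
\begin{equation}\label{eq:shallow}
\text{every efficient }x\text{ has }\gamma_\lambda(x)\le\sigma\text{ for some }\lambda\in\mathcal N.
\end{equation}
Let $\lambda^*$ minimize $\gamma_\lambda(x)$ over $\Delta_m$, with value $\gamma^*$. By the minimax theorem, there is $\xi\in[0,1]^n$ with $V\xi\leqq Vx-\gamma^*\one$. In particular $\gamma_{\lambda^*}(\xi)=0$. Take $\lambda\in\mathcal N$ within $n^{-3}$ of $\lambda^*$. Then $\gamma_\lambda(\xi)\le n^{-2}$ by \eqref{eq:lip}, and (a) gives $\|\xi-x(\lambda)\|_1\le7d$.

We may therefore apply (b) with $u=\pi V(\xi-x(\lambda))$. The resulting point $y$ satisfies $\lambda^\top V(y-\xi)\le B_0L^2/n$ and $\|\pi V(y-\xi)\|_\infty\le1/n$. By \eqref{eq:coord},
\begin{equation*}
Vy\leqq Vx+(B_0L^2/n+2/n-\gamma^*)\one.
\end{equation*}
As $x$ is efficient, $\gamma^*\le B_0L^2/n+2/n$. Hence $\gamma_\lambda(x)\le\gamma^*+n^{-2}\le\sigma$, which proves \eqref{eq:shallow}.

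\emph{Step 2: there are few short moves.} Put $q:=42d$, and let $\theta=\theta(d,3B,q)$ be given by Lemma \ref{lem:count}. Call $\lambda\in\mathcal N$ \emph{mixed} if it has two coordinates $\lambda_a,\lambda_b\ge n^{-1/2}$, and fix such a pair $a\ne b$ for each mixed $\lambda$. A \emph{short move} for $\lambda$ is a vector $z\in\{-1,0,1\}^n$ with
\begin{equation*}
\|z\|_1\le\theta L,\qquad r(z)\le3\sigma,\qquad|(Vz)_a-(Vz)_b|\le n^{-1/3}.
\end{equation*}

Condition on $t$. This determines the $W$ vectors that satisfy the first two conditions. For the indices $i$ in their supports, the variables $(v_i)_a-(v_i)_b$ are independent, and by \eqref{eq:D} their densities are $O(1)$. Any $q$ linearly independent integer vectors have a $q\times q$ minor of absolute value at least $1$. Conditioning on the variables outside this minor, we see that $q$ such vectors all satisfy the third condition with probability $O(n^{-q/3})$.

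So $q$ linearly independent short moves exist with probability $O(n^{-q/3}\E W^q)=O(n^{-7d})$. A subspace of dimension less than $q$ projects injectively onto fewer than $q$ coordinates, and so contains at most $3^q$ vectors of $\{-1,0,1\}^n$.

Let $\mathcal G$ be the event that (a) and (b) hold for every $\lambda\in\mathcal N$ and that every mixed $\lambda$ has at most $3^q$ short moves. Its complement has probability $O(n^{-4d})$. By \eqref{eq:second} and the Cauchy--Schwarz inequality, the complement contributes $O(1)$ to $\E N_n$.

\emph{Step 3: two kinds of efficient solutions.} Put $\eta:=\theta L/n$, so that $\eta\le\sigma$. Let $A_x^0$ be the set of $V\in[-1,1]^{m\times n}$ for which $x$ is efficient and at most $3^q$ points $y\ne x$ satisfy
\begin{equation}\label{eq:rival}
\|y-x\|_1\le\theta L\qquad\text{and}\qquad V(y-x)\leqq\eta\one.
\end{equation}
For $a=1,\ldots,m$, let $A_x^a$ be the set of $V\in[-1,1]^{m\times n}$ for which $x$ is efficient and $(V(x-y))_a\le3d\sqrt n$ for all $y\in\{0,1\}^n$.

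Suppose that $\mathcal G$ holds and $x$ is efficient, and take $\lambda$ from \eqref{eq:shallow}. If $\lambda$ is not mixed, it is within $\ell_1$-distance $2dn^{-1/2}$ of some coordinate vector $e_a$. Then $V\in A^a_x$ by \eqref{eq:lip}.

If $\lambda$ is mixed, let $y$ satisfy \eqref{eq:rival} and put $z:=y-x$. Then $\gamma_\lambda(y)\le\sigma+\eta$, so $r(z)\le3\sigma$. Also $\lambda^\top Vz\ge-\sigma$ and $Vz\leqq\eta\one$, whence
\begin{equation*}
-2\sigma\sqrt n\le(Vz)_j\le\eta\qquad\text{for }j=a,b.
\end{equation*}
So $z$ is a short move, and it follows that $V\in A^0_x$. We conclude that
\begin{equation}\label{eq:split}
\E N_n\le O(1)+2^{-mn}\sum_{a=0}^m\sum_x\vol A^a_x.
\end{equation}

\emph{Step 4: the rank-one perturbation.} Translate $A^a_x$ by $\frac1n\one s(x)^\top$. The translates lie in $\Omega:=[-1-\frac1n,1+\frac1n]^{m\times n}$, whose volume is at most $e^m2^{mn}$. If $V'$ is the translate of $V$, then
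\begin{equation}\label{eq:gain}
V'(y-x)=V(y-x)+\tfrac1n\|y-x\|_1\one.
\end{equation}
Moreover $\max_j(V(y-x))_j\ge0$ for all $y$, because $x$ is efficient. Fix $V'\in\Omega$. Each coordinate of $V'x$ ranges over an interval of length at most $n+1$.

Suppose that $V'$ lies in the translate of $A^0_x$. By \eqref{eq:gain}, every $y$ with $V'(y-x)\leqq\eta\one$ satisfies \eqref{eq:rival}, so there are at most $3^q$ such points $y\ne x$. Group all these $x$ by a grid of side $\eta$ in the first $d$ coordinates of $V'x$. Considering the member with the largest last coordinate, we see that each group has at most $3^q+1$ members. So $V'$ lies in $O((n/\eta)^d)=O((n^2/L)^d)$ of these translates.

Now let $a\ge1$, and suppose that $V'$ lies in the translate of $A^a_x$. By \eqref{eq:gain}, we have $\max_j(V'(y-x))_j\ge1/n$ for all $y\ne x$, and $(V'x)_a$ is within $3d\sqrt n$ of its minimum over $\{0,1\}^n$. Take a grid of half-open cubes of side $1/n$ in $d$ coordinates, one of which is $a$. Comparing the remaining coordinate shows that each cube holds at most one such $x$. So $V'$ lies in $O(n^{3/2}n^{2(d-1)})=O(n^{2d-1/2})$ of these translates.

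Applying \eqref{eq:overlap} for each $a$ in \eqref{eq:split} completes the proof.
\end{proof}

\begin{corollary}[Exact order]\label{cor:exact}
Fix $d\ge1$ and $a\ge0$. The expected number of solutions of $(P_V)$ that remain efficient under all entrywise changes of $V$ of size at most $a/n$ is $\Theta\big((n^2/\ln n)^d\big)$, with constants depending on $d$ and $a$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{th:cube}. Put $\alpha:=a/n<1$. The map $V\mapsto(1-\alpha)V+\alpha\one s(x)^\top$ sends $[-1,1]^{m\times n}$ into itself and has Jacobian $(1-\alpha)^{mn}$. Apply Lemma \ref{lem:test} with $m$ linear objectives and $f_0=0$. It shows that this map sends matrices for which $x$ is efficient to matrices for which $x$ is $\alpha$-robust. So the expectation is at least $(1-a/n)^{mn}\,\E N_n$, and Theorem \ref{th:lower} applies.
\end{proof}

\section{Sharpness of the general bound}

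We return to $(P_C)$ with $K=1$. When zeros are allowed, the logarithm can be avoided by taking independent copies of the knapsack example of Beier and V\"ocking \cite{BV}.

\begin{example}[Objectives on disjoint blocks]\label{ex:blocks}
Let $X=\{0,1\}^p$ and $f_0(x)=-\sum_i2^ix_i$. Take one linear objective, the weight, with independent coefficients $c_i$ uniform on $[0,1]$. Let $H_i(t)$ be the number of efficient solutions of weight less than $t$ for the problem in the first $i$ variables.

A point with $x_i=1$ is efficient exactly when its first $i-1$ coordinates are. A point with $x_i=0$ must in addition have weight less than $c_i$. Hence
\begin{equation*}
H_i(t)=H_{i-1}(\min\{t,c_i\})+H_{i-1}(t-c_i),
\end{equation*}
where $H_{i-1}$ vanishes on $(-\infty,0]$. By induction, $\E H_i(t)=1+it$ for $0<t\le1$. The expected number of efficient solutions is therefore
\begin{equation*}
1+\sum_{i=1}^p\E H_{i-1}(c_i)=1+p+p(p-1)/4\ge p^2/4.
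\end{equation*}

Now take $d$ independent copies on disjoint blocks $P_1,\ldots,P_d$, and add their functions $f_0$. Suppose that $x$ is efficient in every block and $Cy\leqq Cx$. Then in each block $f_0$ is at least as large at $y$ as at $x$, with equality only if the two points agree there. So $x$ is efficient, and $\E N(C)\ge(p^2/4)^d$.
\end{example}

The dependence on $\phi$ is obtained by placing many translated copies of an efficient set side by side. A copying device of this kind is also used in \cite{BGRR}.

\begin{theorem}[Optimality of the exponents]\label{th:sharp}
For every $d\ge1$ there is $c_d>0$ such that the following hold for all sufficiently large $n$ and all $1\le\phi\le2^{n/(4d)}$.\newline
(i) Some dense $\phi$-smooth 0-1 program in $n$ variables has $\E N(C)\ge c_d(n^2\phi/\ln n)^d$.\newline
(ii) Some $\phi$-smooth 0-1 program in $n$ variables has $\E N(C)\ge c_d(n^2\phi)^d$.\newline
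In both cases $f_0$ is linear, and $X$ is defined by equations of the forms $x_i=x_j$ and $x_i=0$.
\end{theorem}

\begin{proof}
We begin with a $1$-smooth base program in at most $n/2$ variables. For (i), take $(P_V)$ with $\lfloor n/2\rfloor$ variables. By Theorem \ref{th:lower} and averaging, its last row can be fixed as $f_0$ so that the expected number of efficient solutions remains $\Omega((n^2/\ln n)^d)$. For (ii), take Example \ref{ex:blocks} with $p=\lfloor n/(2d)\rfloor$. Divide the random coefficients by $\phi$. This makes them $\phi$-smooth and leaves the efficient set unchanged.

Put $\omega:=2n/\phi$ and $h:=\max\{0,\lfloor\log_2(\phi/(16d))\rfloor\}$, so that $2^h\ge\phi/(32d)$. For $k=1,\ldots,d$ and $j=0,\ldots,h-1$, introduce $p_j:=\lceil2^{j+1}\omega\rceil$ new variables, constrained to have a common value $b_{kj}$. Give each of them the nominal coefficient $2^j\omega/p_j\le\frac12$ in row $k$, and the nominal coefficient $0$ in the other rows. The actual coefficients are independent and uniform within distance $1/\phi$ of the nominal ones.

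If $h\ge1$, then $\phi\ge32d$, so these coefficients lie in $[-1,1]$. The number of new variables is then at most
\begin{equation*}
d(2^{h+1}\omega+h)\le d\left(\frac n{4d}+\frac n{4d}\right)=\frac n2.
\end{equation*}
Bring the total to $n$ with variables fixed at $0$, whose coefficients are uniform on $[-1/\phi,1/\phi]$.

A feasible point is now a pair $(x,a)$, where $x$ is feasible for the base program and $a_k:=\sum_j2^jb_{kj}\in\{0,\ldots,2^h-1\}$. As the deterministic objective take $f_0(x)-\Gamma\sum_ka_k$, with $\Gamma>\max f_0-\min f_0$.

Suppose that $(y,a')$ dominates $(x,a)$. In row $k$, the value at $(y,a')$ minus the value at $(x,a)$ is at least $\omega(a'_k-a_k)-n/\phi$. Hence $a'\leqq a$. The deterministic objective then forces $a'=a$, and so $y$ dominates $x$ in the base program. Thus each efficient solution of the base program gives $2^{hd}\ge(\phi/(32d))^d$ efficient solutions, and both assertions follow.
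\end{proof}

For fixed $d$ and $\phi$ in the stated range, Theorems \ref{th:upper} and \ref{th:sharp} show that the largest expected number of nondominated points of a $\phi$-smooth 0-1 program is $\Theta(n^{2d}\phi^d)$. In the dense model it is $n^{2d-o(1)}\phi^d$. For $d\ge2$ we have not determined whether the worst case of the dense model contains a logarithmic factor. Theorem \ref{th:cube} shows that the factor is present for the unconstrained program with uniform data.

\end{document}
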